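\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Toll}{\mathcal{T}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\title{Nash equilibria of the Lagrangian discretization\\ of mean field games with a density constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we derive mean field games with a density constraint from games with $N$ players. The finite game comes from Sarrazin's Lagrangian discretization, which replaces the constraint by its Moreau envelope of parameter $\epsilon$ in the Wasserstein space. For well prepared initial positions, the limits of its approximate Nash equilibria are exactly the equilibria of the constrained mean field game. If the initial density is not saturated, the congestion tolls converge to a pressure. This holds with no further condition in dimension $d\geq3$, for $\epsilon\gg\ln N/N$ in dimension $2$, and for $\epsilon\gg1/N$ in dimension $1$. The last two thresholds are sharp: at or below them, the crowd can jam. In the variational case, $N\ln N$ best responses minimize the non-convex discrete energy up to a vanishing error.
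\end{abstract}

\section{Introduction}

The mean field games of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC} are meant to describe the Nash equilibria of games with many players. When the players form a crowd, it is natural to ask that their density $\mu$ never exceed $1$. The question of how to model this was raised by Santambrogio \cite{San12}. Cardaliaguet, M\'esz\'aros and Santambrogio \cite{CMS} answered it with a system which reads, in the simplest case,
\begin{equation}\label{eq:system}
\begin{cases}
-\partial_tu+\frac12|\nabla u|^2=V+p,\\
\partial_t\mu-\nabla\cdot(\mu\nabla u)=0,\\
\mu\leq1,\quad p\geq0,\quad p(1-\mu)=0.
\end{cases}
\end{equation}
The pressure $p$ is a price paid to cross the saturated regions. It is a Lagrange multiplier and not a function of the density. In \cite{CMS}, the system is obtained from an optimization problem, and as a limit of other mean field games. A link with games with finitely many players is expected (see \cite{MS} for the second order case), but to our knowledge no convergence theorem has been published. This article provides one.

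\medskip
\textbf{The Lagrangian discretization as a game:} Let $N$ players stand at $Y=(y_1,\dots,y_N)$. Each of them needs a volume $1/N$ of the domain $\Omega$, as close to its position as possible. The least total cost of sharing the space is
\begin{equation}\label{eq:E}
E(Y)=\min\left\{\sum_{i}\int_\Omega\frac{|x-y_i|^2}{2}\rho_i(x)dx~\middle|~\rho_i\geq0,\ \int_\Omega\rho_i=\frac1N,\ \sum_i\rho_i\leq1\right\}.
\end{equation}
Thus $E/\epsilon$ is the Moreau envelope of the constraint $\mu\leq1$ for the distance $W_2$. Following an idea of M\'erigot and Mirebeau \cite{MM}, Sarrazin \cite{Sar} discretizes variational mean field games by minimizing, over $N$ trajectories, an energy in which this envelope replaces the constraint. He proves that the \emph{global} minimizers converge if $\epsilon$ dominates two errors: that of the initial positions, and the quantization error of the unknown solution in a space of curves. He leaves open the actual size of the admissible $\epsilon$. Moreover, the discrete energy is not convex, so that nothing ensures that its global minimizers can be found.

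We make each player pay for its marginal effect on the sharing of the space, through the toll
\begin{equation}\label{eq:toll}
\Toll_i(Y)=\frac N\epsilon\left(E(Y)-E(Y^{-i})\right)\geq0.
\end{equation}
Here $E(Y^{-i})$ is the value of \eqref{eq:E} without player $i$, the other masses being still $1/N$. The resulting game has the discrete energy of \cite{Sar} as a potential, in the sense of \cite{MoSh}. Its Nash equilibria are the families of trajectories whose energy cannot be lowered by changing one trajectory.

\medskip
\textbf{Convergence and jamming:} The relevant scale is
\begin{equation}\label{eq:kappa}
\kappa_N=\begin{cases}N^{-1}&\text{if }d=1,\\ N^{-1}\ln N&\text{if }d=2,\\ N^{-2/d}&\text{if }d\geq3.\end{cases}
\end{equation}
Our main result, Theorem \ref{thm:main}, is stated in Section \ref{sec:games}. If $\epsilon\gg\kappa_N$ and the initial positions are well prepared, then \emph{every} sequence of approximate Nash equilibria accumulates on equilibria of the constrained mean field game, and every such equilibrium is a limit. The domain need not be convex, and no regularity of the solution is assumed. The players may also interact through a continuous cost which is neither potential nor monotone.

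In Section \ref{sec:jam} we show that the scale $\kappa_N$ cannot be lowered when $d\leq2$, even by the logarithm: a saturated crowd may then stay at rest although the mean field game makes it move. (For $d\geq3$, well prepared initial positions already force $\epsilon\gg\kappa_N$.) In Section \ref{sec:algo} we obtain a global guarantee for the minimization of the discrete energy.

The convergence results all come from a static inequality, proved in Section \ref{sec:exchange}. Write $Y^{i,z}$ for the cloud $Y$ with $y_i$ replaced by $z$. A special case is that, for \emph{any} two clouds $Y$ and $Z$,
\begin{equation}\label{eq:smooth}
\sum_{i=1}^N\left[E(Y^{i,z_i})-E(Y)\right]\leq2E(Z)-\frac12E(Y)+C\kappa_N.
\end{equation}
The origin of $\kappa_N$ is simple. To make room for one more player at $z$, a saturated crowd must be displaced by about $N^{-1}|x-z|^{1-d}$ at the point $x$. The squared $L^2$ norm of this displacement, cut off at distance $N^{-1/d}$ from $z$, is of order $\kappa_N/N$.

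\medskip
\textbf{Earlier work:} For couplings that are continuous for the narrow topology, limits of open-loop equilibria were studied by Lacker \cite{Lac} and, for first order games, by Fischer and Silva \cite{FS}. Cardaliaguet \cite{Car} treats local couplings in the presence of noise. For Lagrangian discretizations of smooth convex functionals of a measure, global guarantees are given in \cite{BLOPW,LP}. These results do not cover a hard constraint. The evolution problems that use the same or similar envelopes are known to converge under an a priori bound \cite{LMSS} or towards smooth solutions \cite{GMN,Nat}.

Several of our tools are borrowed. The toll \eqref{eq:toll} is the classical marginal contribution, whose relation with prices in large assignment markets is studied in \cite{GOZ}. Summing unilateral deviations as in \eqref{eq:smooth} is Roughgarden's smoothness method \cite{Rou}. We move the crowd by Moser's flow \cite{Mos}, which is also used for random matching in \cite{AST}, where the same logarithm appears. Our vector fields are built as in \cite{ADM}, and the lower bound of Section \ref{sec:jam} adapts the cutset argument of Nash-Williams \cite{NW}.

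\section{Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^d$ is the closure of a bounded connected open set with Lipschitz boundary, and $|\Omega|\geq1$. The incompressible case $|\Omega|=1$ is allowed. We use two standard properties of such sets.
\begin{itemize}
\item \textbf{(John)} There are $x_*\in\Omega$, $\ell_*>0$ and $\alpha\in(0,1]$ such that every point of $\Omega$ is joined to $x_*$ by a $1$-Lipschitz curve $c:[0,\ell_*]\to\Omega$ with $\dist(c(s),\partial\Omega)\geq\alpha s$. This is the John property (see \cite{ADM}), the curves being prolonged by the constant $x_*$.
\item \textbf{(Extension)} Every Lipschitz function $P$ on $\Omega$ has an extension $\tilde P\in W^{1,1}_{\rm loc}(\R^d)$ with $\|\nabla\tilde P\|_{L^1(\R^d)}\leq C\|\nabla P\|_{L^1(\Omega)}$. This follows from Stein's extension theorem \cite[Chapter VI]{Ste} and Poincar\'e's inequality.
\end{itemize}

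\textbf{Notation:} We set $m=1/N$ and $h=N^{-1/d}$, so that $m=h^d$ and $h^2\leq C\kappa_N$. The constants $c,C>0$ may change from line to line. They never depend on $N$, on $\epsilon$, on the time step or on the positions of the players. Absolutely continuous measures are identified with their densities. A family $(\rho_i)$ admissible in \eqref{eq:E} is called an \emph{allocation}.

\medskip
We recall the dual form of \eqref{eq:E}; see also \cite{LMSS,Sar}. For weights $\Phi\in\R^N$, let
$$P_\Phi(x)=\max_i\left(\phi_i-\tfrac12|x-y_i|^2\right)_+.$$

\begin{lem}\label{lem:dual}
For every $Y\in(\R^d)^N$,
\begin{equation}\label{eq:dual}
E(Y)=\max_{\Phi\in\R^N}\ m\sum_i\phi_i-\int_\Omega P_\Phi\,dx.
\end{equation}
There are weights $\Phi$ and disjoint sets $\Lag_i\subset\Omega$ of volume $m$ such that $P=P_\Phi$ satisfies $\min_\Omega P=0$ and
\begin{equation}\label{eq:slack}
P(x)=\phi_i-\tfrac12|x-y_i|^2\ \text{ on }\Lag_i,\qquad P=0\ \text{ a.e. on }\Omega\setminus\textstyle\bigcup_i\Lag_i.
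\end{equation}
Any weights and sets satisfying \eqref{eq:slack} are optimal in \eqref{eq:dual} and \eqref{eq:E}. The function $P$ is determined by $Y$ and depends continuously on it.
\end{lem}

\begin{proof}
Transport the Lebesgue measure of $\Omega$ onto $N$ sites of mass $m$, with costs $\frac12|x-y_i|^2$, and one extra site of mass $|\Omega|-1$, with cost zero. Kantorovich duality \cite[Chapter 1]{San15} provides an optimal allocation and optimal weights. We give the weight $0$ to the extra site. If $|\Omega|=1$, we instead normalize the weights by $\min_{x\in\Omega}\max_i(\phi_i-\frac12|x-y_i|^2)=0$. Then, almost everywhere, $P=\phi_i-\frac12|x-y_i|^2$ where $\rho_i>0$, and $P=0$ where $\sum_i\rho_i<1$.

Spheres and hyperplanes are negligible. Hence $\sum_i\rho_i\in\{0,1\}$, and two players at distinct points do not overlap. Players at the same point have the same weight, and we cut their common region into pieces of volume $m$. This gives \eqref{eq:slack}.

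For any allocation and any weights, integrating $\frac12|x-y_i|^2\geq\phi_i-P_\Phi(x)$ against $\rho_i$ bounds the cost from below by the expression in \eqref{eq:dual}. For $\rho_i=\one_{\Lag_i}$, equality holds exactly under \eqref{eq:slack}. In particular every maximizer satisfies, almost everywhere,
\begin{equation}\label{eq:gradP}
\nabla P(x)=y_i-x\ \text{ on }\Lag_i,\qquad\nabla P=0\ \text{ elsewhere in }\Omega.
\end{equation}
Since $\Omega$ is connected and $\min_\Omega P=0$, the function $P$ is unique. The weights are locally bounded in $Y$, so continuity follows from uniqueness.
\end{proof}

By \eqref{eq:gradP} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\int_\Omega|\nabla P|\,dx\leq\sqrt{2E(Y)}.
\end{equation}

\section{The continuous game and the $N$-player game}\label{sec:games}

Let $\Gamma=\mathcal C([0,T],\R^d)$ and $e_t(\gamma)=\gamma(t)$. The data are the following.
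\begin{itemize}
\item A probability density $\mu^0\leq\one_\Omega$.
\item A convex function $L:\R^d\to\R$ with $c|v|^r-C\leq L(v)\leq C(1+|v|^r)$ for some $r>1$. We write $L(\gamma')=\int_0^TL(\gamma'(t))dt$, with value $+\infty$ outside $W^{1,r}$, and $K(Q)=\int_\Gamma L(\gamma')dQ(\gamma)$.
\item A bounded function $g:\Gamma\times\Prob(\Gamma)\to\R$, continuous in its first variable, such that $\|g(\cdot,Q_n)-g(\cdot,Q)\|_\infty\to0$ whenever $Q_n\to Q$ narrowly.
\end{itemize}
We recall that $K$ is narrowly lower semi-continuous, and that a family of measures with bounded $K$ and tight initial distributions is tight \cite[Section 3]{Sar}.

\medskip
\textbf{The continuous game:} For $M\geq1$, set
$$\A_M=\left\{Q\in\Prob(\Gamma)~\middle|~K(Q)<\infty,\ e_0\#Q=\mu^0,\ e_t\#Q\leq M\one_\Omega\text{ for all }t\right\}.$$
The measure $Q^0$ under which everybody stays at rest belongs to $\A_1$. Let
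$$J(Q'\mid Q)=K(Q')+\int_\Gamma g(\gamma,Q)dQ'(\gamma).$$
An \emph{equilibrium of the constrained mean field game} is a measure $Q\in\A_1$ which minimizes $J(\cdot\mid Q)$ over $\A_1$. A \emph{price} for $Q$ is a finite measure $p\geq0$ on $[0,T]\times\Omega$ such that
\begin{equation}\label{eq:price}
J(Q\mid Q)\leq J(Q'\mid Q)+\int(\sigma-1)dp
\end{equation}
for all $\sigma\in\mathcal C([0,T]\times\Omega)$ and all $Q'\in\bigcup_M\A_M$ with $e_t\#Q'\leq\sigma(t,\cdot)$ for every $t$. In other words, once $p$ is charged, nothing can be gained even by violating the constraint. This is the Lagrange multiplier of \eqref{eq:system}, and as in \cite{CMS} it may have mass at $t=T$.

We call \emph{variational} the case where $g=g(\gamma)$. The equilibria are then the minimizers of $J(Q)=K(Q)+\int g\,dQ$ over $\A_1$, which is the hard congestion problem of \cite{Sar}.

\medskip
\textbf{The $N$-player game:} Fix initial positions $x_1,\dots,x_N$, with empirical measure $\mu^0_N$, a parameter $\epsilon=\epsilon_N>0$ and a time step $\delta=\delta_N\geq0$. We treat continuous and discrete time together.
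\begin{itemize}
\item If $\delta=0$, the strategies of player $i$ are the $W^{1,r}$ curves starting from $x_i$, and $\nu_N$ is the Lebesgue measure on $[0,T]$.
\item If $\delta>0$, then $T/\delta$ is an integer, and the strategies are in addition affine on each $[k\delta,(k+1)\delta]$. The measure $\nu_N$ gives mass $\delta$ to each time $k\delta\in(0,T)$.
\end{itemize}
For a profile $\bg=(\gamma_1,\dots,\gamma_N)$, write $Q_N=\frac1N\sum_i\delta_{\gamma_i}$ and $Y(t)=(\gamma_i(t))_i$. Player $i$ pays
$$\mathcal J_i(\bg)=L(\gamma_i')+g(\gamma_i,Q_N)+\int\Toll_i(Y(t))d\nu_N(t).$$
Its \emph{regret} $\Reg_i(\bg)\geq0$ is the supremum of what it can save by changing its own strategy. We set $\Reg=\frac1N\sum_i\Reg_i$, so that the Nash equilibria are the profiles with $\Reg=0$.

The total penalty, the discrete pressure and the field of tolls of a profile are
$$\mathcal E_N=\int\frac{E(Y(t))}{\epsilon}d\nu_N(t),\qquad p_N(t,\cdot)=\frac{P_t}{\epsilon},\qquad\Theta_N(t,\cdot)=\sum_i\Toll_i(Y(t))\one_{\Lag_i(t)},$$
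where $P_t$ and $\Lag_i(t)$ are given by Lemma \ref{lem:dual} for $Y(t)$. Players at the same point pay the same toll, so $\Theta_N$ does not depend on how their region is cut.

In the variational case, the discrete energy of \cite{Sar} is
\begin{equation}\label{eq:JN}
J_N(\bg)=K(Q_N)+\int g\,dQ_N+\mathcal E_N.
\end{equation}
As $E(Y^{-i})$ does not depend on $y_i$, a deviation of player $i$ changes $\mathcal J_i$ and $NJ_N$ by the same amount. The minimizers of $J_N$ are therefore particular Nash equilibria.

\begin{thm}\label{thm:main}
Assume that $\epsilon_N\to0$, $\delta_N\to0$ and
\begin{equation}\label{eq:eta}
\eta_N:=\frac{\kappa_N+W_2^2(\mu^0_N,\mu^0)}{\epsilon_N}\longrightarrow0.
\end{equation}
\begin{itemize}
\item \textbf{(Limits)} For any sequence of profiles with $\Reg\to0$, the sequence $(Q_N)$ is tight. If a subsequence converges narrowly to $Q$, then $Q$ is an equilibrium of the constrained mean field game. Along this subsequence, $K(Q_N)\to K(Q)$ and $\mathcal E_N\to0$.
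\item \textbf{(Prices)} If moreover $\|\mu^0\|_\infty<1$, then $\iint|\Theta_N-p_N|\,dx\,d\nu_N\to0$ along this subsequence. The measures $\Theta_N\,dx\,d\nu_N$ have bounded mass, and each of their limit points is a price for $Q$.
\item \textbf{(Converse)} Every equilibrium of the constrained mean field game is the narrow limit of $Q_N$ for a sequence of profiles with $\max_i\Reg_i\to0$.
\end{itemize}
\end{thm}

\begin{rmk}
The condition $W_2^2(\mu_N^0,\mu^0)=o(\epsilon_N)$ is the one imposed on the initial positions in \cite{Sar}, and is what we mean by well prepared. One can always achieve $W_2^2(\mu^0_N,\mu^0)\leq C\kappa_N$, see \cite[Section 4]{Sar}. Since $\mu^0\leq1$, one always has $W_2^2(\mu^0_N,\mu^0)\geq cN^{-2/d}$. For $d\geq3$, assumption \eqref{eq:eta} therefore asks for nothing more. No relation between $\delta_N$ and $\epsilon_N$ is needed. The assumption $\|\mu^0\|_\infty<1$ is also made in \cite{CMS}.
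\end{rmk}

\section{Moving one player in the Moreau envelope}\label{sec:exchange}

We now bound the average effect on $E$ of sending one player to a new position $z$. The new positions are only required to be close to points $x$ which have a bounded density. Nothing is assumed on $Y$ or on the shape of its cells.

\begin{prop}\label{prop:exchange}
Let $M\geq1$ and $N\geq N_0(\Omega)$. Let $\sigma_1,\dots,\sigma_N$ be probability measures on $\Omega\times\R^d$, and assume that the first marginal $\sigma$ of $\frac1N\sum_i\sigma_i$ satisfies $\sigma\leq M$. Then for every $Y\in(\R^d)^N$ and $\theta\in(0,1]$,
\begin{multline}\label{eq:exchange}
\sum_{i}\int\left[E(Y^{i,z})-E(Y)\right]d\sigma_i(x,z)\\
\leq\int_\Omega P(\sigma-1)dx-(1-\theta)E(Y)+\frac1N\sum_i\int|x-z|^2d\sigma_i(x,z)+\frac{C\kappa_N}{\theta},
\end{multline}
where $P$ is given by Lemma \ref{lem:dual} for $Y$, and $C$ depends only on $\Omega$ and $M$.
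\end{prop}

Inequality \eqref{eq:smooth} is the case $\theta=\frac12$ and $\sigma_i=N\one_{\Lag_i(Z)}\otimes\delta_{z_i}$. The proof uses vector fields which carry volume from any small region of $\Omega$ to a common place.

\begin{lem}\label{lem:fields}
For $N\geq N_0(\Omega)$ there are a finite Borel partition $(A_k)$ of $\Omega$, points $a_k$, probability densities $\omega_k$ and $\omega_*$, and vector fields $u_k$, with the following properties. The functions $\omega_k$, $\omega_*$ and $u_k$ are smooth, with compact support in the interior of $\Omega$. Moreover,
\begin{gather*}
|a_k-a_l|\geq h\ \ (k\neq l),\qquad\mathrm{spt}\,\omega_k\subset A_k\subset B(a_k,Ch),\qquad\omega_k\leq N/2,\\
\nabla\cdot u_k=\omega_k-\omega_*,\qquad|u_k(\xi)|\leq C(h+|\xi-a_k|)^{1-d},\qquad|\nabla u_k(\xi)|\leq C(h+|\xi-a_k|)^{-d}.
\end{gather*}
\end{lem}

\begin{proof}
Fix a probability density $\chi\in\mathcal C_c^\infty(B(0,1))$ and a number $H\geq1$ with $\|\chi\|_\infty(\alpha H/4)^{-d}\leq\frac12$. Let $(a_k)$ be a maximal $2Hh$-separated subset of $\{x\in\Omega\mid\dist(x,\partial\Omega)\geq Hh\}$, and let $(A_k)$ be the associated Voronoi partition of $\Omega$. When $Hh\leq\alpha\ell_*$, property (John) places every point of $\Omega$ within $Hh/\alpha$ of this set. Hence $B(a_k,Hh)\subset A_k\subset B(a_k,Ch)$.

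Let $c_k$ be the curve from $a_k$ to $x_*$ given by (John). We have
$$\dist(c_k(s),\partial\Omega)\geq\max(\alpha s,Hh-s)\geq\tfrac\alpha3(s+Hh).$$
Set $R(s)=\frac\alpha4(s+Hh)$ and
$$\omega^s(\xi)=R(s)^{-d}\chi\left(\frac{\xi-c_k(s)}{R(s)}\right),\qquad j^s(\xi)=\omega^s(\xi)\left(c_k'(s)+R'(s)\frac{\xi-c_k(s)}{R(s)}\right).$$
Then $\partial_s\omega^s+\nabla\cdot j^s=0$. We take $\omega_k=\omega^0$, $\omega_*=\omega^{\ell_*}$, which does not depend on $k$, and $u_k=\int_0^{\ell_*}j^sds$.

Only the bounds on $u_k$ remain to be checked. We have $|j^s|\leq C(s+Hh)^{-d}$ and $|\nabla j^s|\leq C(s+Hh)^{-d-1}$. On the support of $j^s$ we have $|\xi-a_k|\leq s+R(s)$, and so $s+Hh\geq\frac13(h+|\xi-a_k|)$. Integrating over these values of $s$ gives the bound on $\nabla u_k$, and the bound on $u_k$ if $d\geq2$. If $d=1$, then $u_k$ is a compactly supported primitive of $\omega_k-\omega_*$, so that $|u_k|\leq1$.
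\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exchange}]
In the first three steps we fix $i$ and $(x,z)$, and we let $k$ be the index with $x\in A_k$.

\medskip
\emph{Step 1: a flow which moves the free volume.} Set
$$b_i=\sum_l|\Lag_i\cap A_l|\,\omega_l,\qquad\beta=m\,\omega_k,\qquad w=m\,u_k-\sum_l|\Lag_i\cap A_l|\,u_l.$$
The function $b_i$ is a smooth version of the cell left by player $i$, and $\beta$ will be its new share. Both have mass $m$ and are at most $\frac12$, and $\nabla\cdot w=\beta-b_i$. For $s\in[0,1]$, the function $\lambda_s=1-(1-s)b_i-s\beta$ takes its values in $[\frac12,1]$ and solves $\partial_s\lambda_s+\nabla\cdot w=0$. The field $w/\lambda_s$ is smooth and compactly supported in the interior of $\Omega$. Its flow $X_s$ therefore preserves $\Omega$, and $X=X_1$ satisfies
\begin{equation}\label{eq:moser}
X\#(1-b_i)=1-\beta\quad\text{on }\Omega.
\end{equation}

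Consider the measure $\zeta=m\delta_x+\one_{\Lag_i}$, of mass $2m$. For $\xi\in\R^d$, set
$$U(\xi)=\int(h+|\xi-a|)^{1-d}d\zeta(a),\qquad D(\xi)=\int(h+|\xi-a|)^{-d}d\zeta(a).$$
Lemma \ref{lem:fields} gives, on all of $\R^d$,
$$|w|\leq CU\leq Ch,\qquad|\nabla w|\leq CD,\qquad0\leq1-\lambda_s\leq CD.$$
Thus $X_s(\xi)$ stays in a ball $B(\xi,Ch)$, on which $U$ and $D$ vary by bounded factors. It follows that $|X_s(\xi)-\xi|\leq CU(\xi)$, and then that
$$\left|\frac{w(X_s(\xi))}{\lambda_s(X_s(\xi))}-w(\xi)\right|\leq2|w(X_s(\xi))-w(\xi)|+2|w(\xi)|\left(1-\lambda_s(X_s(\xi))\right)\leq CU(\xi)D(\xi).$$
After integration in $s$,
\begin{equation}\label{eq:flow}
|X(\xi)-\xi|\leq CU(\xi)\leq Ch,\qquad|X(\xi)-\xi-w(\xi)|\leq CU(\xi)D(\xi).
\end{equation}

\emph{Step 2: an allocation for $Y^{i,z}$.} Since $\int_{A_l}b_i=|\Lag_i\cap A_l|$, the densities $b_i\one_{\Omega\setminus\Lag_i}$ and $(1-b_i)\one_{\Lag_i}$ give the same mass to each $A_l$. Let $\Pi_0$ be a coupling between them which is concentrated on $\bigcup_lA_l\times A_l$. Define
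$$\Pi=(\mathrm{id},X)\#\left[(1-b_i)\one_{\Omega\setminus\Lag_i}\right]+(\mathrm{id}\times X)\#\Pi_0.$$
The first marginal of $\Pi$ is $\one_{\Omega\setminus\Lag_i}$, and by \eqref{eq:moser} its second marginal is $1-\beta$. We give $\beta$ to player $i$. To each player $j\neq i$ we give the second marginal of the restriction of $\Pi$ to $\Lag_j\times\Omega$. These densities have mass $m$ and their sum is at most $1$, so they form an allocation.

\medskip
\emph{Step 3: its cost.} Player $i$ contributes $\frac12\int|\xi-z|^2\beta(\xi)d\xi\leq m|x-z|^2+Cmh^2$. By \eqref{eq:gradP}, for almost every $\xi\in\Lag_j$ and every $\xi'$,
$$\tfrac12|\xi'-y_j|^2-\tfrac12|\xi-y_j|^2=-\nabla P(\xi)\cdot(\xi'-\xi)+\tfrac12|\xi'-\xi|^2.$$
The right-hand side is non-negative for almost every $\xi$ outside the cells. The total cost of the players $j\neq i$ thus increases by at most its integral against $\Pi$.

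The second part of $\Pi$ has first marginal at most $b_i$ and moves points by at most $Ch$. It contributes at most $Ch\int|\nabla P|b_i+Cmh^2$. In the first part, replacing the density $(1-b_i)\one_{\Omega\setminus\Lag_i}$ by $1$ changes the linear term by at most $Ch\int|\nabla P|(b_i+\one_{\Lag_i})$. We then use \eqref{eq:flow} and the identity $-\int\nabla P\cdot w=\int P(\beta-b_i)$. Altogether,
\begin{multline}\label{eq:onemove}
E(Y^{i,z})-E(Y)\leq-\int_{\Lag_i}\frac{|\xi-y_i|^2}{2}d\xi+\int_\Omega P(\beta-b_i)+m|x-z|^2\\
+Cmh^2+C\int_\Omega U^2+C\int_\Omega|\nabla P|\left(UD+hb_i+h\one_{\Lag_i}\right).
\end{multline}

\emph{Step 4: summation.} For a quantity $f$ depending on $(i,x,z)$, write $\langle f\rangle=\sum_i\int f\,d\sigma_i$. Let $\rho=\sum_i\one_{\Lag_i}$. Then
$$\langle\zeta\rangle=\sigma+\rho\leq M+1,\qquad\langle\beta\rangle=\sum_l\sigma(A_l)\omega_l,\qquad\langle b_i\rangle=\sum_l\rho(A_l)\omega_l\leq C.$$
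H\"older's inequality for the measure $\zeta$ gives
$$U(\xi)^2\leq2m\int(h+|\xi-a|)^{2-2d}d\zeta(a),\qquad U(\xi)D(\xi)\leq2m\int(h+|\xi-a|)^{1-2d}d\zeta(a).$$
Hence, for every $\xi\in\Omega$,
\begin{align*}
\langle U^2\rangle(\xi)&\leq Cm\int_0^{\mathrm{diam}\,\Omega}(h+s)^{1-d}ds\leq C\kappa_N,\\
\langle UD\rangle(\xi)&\leq Cm\int_0^{\mathrm{diam}\,\Omega}(h+s)^{-d}ds\leq C\sqrt{\kappa_N}.
\end{align*}
(The last integral, multiplied by $m$, is of order $h$ if $d\geq2$, and $h\ln N$ if $d=1$.)

It remains to sum the pressure term. Set $\bar P_l=\int P\omega_l$. Since $\omega_l\leq h^{-d}$, Poincar\'e's inequality on $B(a_l,Ch)$ gives $\int_{A_l}|P-\bar P_l|\leq Ch\int_{B(a_l,Ch)}|\nabla\tilde P|$. These balls have bounded overlap. By (Extension), and since $P\rho=P$,
$$\left\langle\int_\Omega P(\beta-b_i)\right\rangle=\sum_l\int_{A_l}\bar P_l(\sigma-\rho)\leq\int_\Omega P(\sigma-1)+Ch\int_\Omega|\nabla P|.$$
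The first terms of \eqref{eq:onemove} add up to $-E(Y)$. By \eqref{eq:L1}, the error terms add up to at most
$$C\kappa_N+C\sqrt{\kappa_NE(Y)}\leq\theta E(Y)+\frac{C\kappa_N}{\theta}.$$
This is \eqref{eq:exchange}.
\end{proof}

The same inequality shows that the tolls are close to the discrete pressure.

\begin{lem}\label{lem:toll}
If $|\Omega|>1$ and $N\geq N_0$, then for every $Y$,
$$\int_\Omega\Big|\epsilon\sum_i\Toll_i(Y)\one_{\Lag_i}-P\Big|\,dx\leq2E(Y)+C\kappa_N.$$
\end{lem}

\begin{proof}
Write $\Theta=\sum_i\Toll_i\one_{\Lag_i}$ and $\hat P=\sum_i\phi_i\one_{\Lag_i}$. By \eqref{eq:slack}, $\hat P\geq P$ and $\int(\hat P-P)=E(Y)$. Weak duality gives
$$E(Y^{-i})\geq m\sum_{j\neq i}\phi_j-\int P=E(Y)-m\phi_i,$$
so that $\hat P\geq\epsilon\Theta$ as well.

Apply Proposition \ref{prop:exchange} with $\theta=1$, and with $z=x$ uniformly distributed on $\Omega\setminus\bigcup_j\Lag_j$ for every $i$. This set has volume $|\Omega|-1$, and $P$ vanishes on it. Since $E(Y^{-i})\leq E(Y^{i,z})$, we obtain
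$$\epsilon\int\Theta=\sum_i\left[E(Y)-E(Y^{-i})\right]\geq\int P-C\kappa_N.$$
Thus $\int(\hat P-\epsilon\Theta)\leq E(Y)+C\kappa_N$, and the triangle inequality concludes.
\end{proof}

\section{Convergence of the equilibria}\label{sec:conv}

Given a competitor $Q'\in\A_M$, we offer each player a random deviation drawn from it. An optimal transport between $\mu^0$ and $\mu_N^0$ splits $\mu^0=\frac1N\sum_i\mu_i$ into probability measures, $\mu_i$ being sent to $x_i$. Let $Q_i'$ be the probability measure with density $\frac{d\mu_i}{d\mu^0}(\gamma(0))$ with respect to $Q'$. Then
\begin{equation}\label{eq:split}
\frac1N\sum_iQ_i'=Q',\qquad\frac1N\sum_i\int|x_i-\gamma(0)|^2dQ_i'(\gamma)=W_2^2(\mu_N^0,\mu^0).
\end{equation}
Let $I_N\gamma$ be the piecewise affine interpolation of $\gamma$ if $\delta>0$, and $\gamma$ itself if $\delta=0$. The curve
$$S_i\gamma=I_N\gamma+x_i-\gamma(0)$$
is a strategy of player $i$. Given a profile, we denote by $Q_N^{i,\gamma}$ its empirical measure after $\gamma_i$ has been replaced by $S_i\gamma$.

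\begin{lem}\label{lem:dyn}
For $N\geq N_0$, $\theta\in(0,1]$, $Q'\in\A_M$ and every profile,
\begin{multline}\label{eq:dyn}
K(Q_N)+\int g(\cdot,Q_N)dQ_N+(1-\theta)\mathcal E_N+\iint p_N(1-e_t\#Q')\,dx\,d\nu_N(t)\\
\leq\Reg+K(Q')+\frac1N\sum_i\int g(S_i\gamma,Q_N^{i,\gamma})dQ_i'(\gamma)+\frac{C\eta_N}{\theta},
\end{multline}
where $C$ depends only on $\Omega$, $T$ and $M$.
\end{lem}

\begin{proof}
Jensen's inequality gives $L((S_i\gamma)')\leq L(\gamma')$. By definition of the regret and of the toll,
\begin{multline*}
L(\gamma_i')+g(\gamma_i,Q_N)\leq\Reg_i+L(\gamma')+g(S_i\gamma,Q_N^{i,\gamma})\\
+\frac N\epsilon\int\left[E\big(Y(t)^{i,S_i\gamma(t)}\big)-E(Y(t))\right]d\nu_N(t).
\end{multline*}
We integrate against $Q_i'$ and average over $i$. For $t$ in the support of $\nu_N$, we have $S_i\gamma(t)-\gamma(t)=x_i-\gamma(0)$. At such a time we apply Proposition \ref{prop:exchange}, taking for $\sigma_i$ the law of $(\gamma(t),S_i\gamma(t))$ under $Q_i'$. By \eqref{eq:split}, $\sigma=e_t\#Q'$, and the term in $|x-z|^2$ equals $W_2^2(\mu_N^0,\mu^0)$. Integrating against $\nu_N$, whose mass is at most $T$, gives \eqref{eq:dyn}.
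\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (Limits)]
Take $\theta=\frac12$ and $Q'=Q^0$ in \eqref{eq:dyn}. Since $g$ is bounded,
\begin{equation}\label{eq:apriori}
K(Q_N)+\frac12\mathcal E_N+\iint p_N(1-\mu^0)\,dx\,d\nu_N\leq C.
\end{equation}
The first term is bounded from below and the two others are non-negative, so all three are bounded. As $\mu_N^0\to\mu^0$, the sequence $(Q_N)$ is tight. We now work along a subsequence converging to some $Q$. It satisfies $K(Q)<\infty$ and $e_0\#Q=\mu^0$.

Let $\varphi\geq0$ be bounded and Lipschitz on $\R^d$. Comparing each player with its cell, we get
$$\int\varphi\,d(e_t\#Q_N)\leq\int_\Omega\varphi\,dx+\mathrm{Lip}(\varphi)\sqrt{2E(Y(t))}.$$
The left-hand side is equicontinuous in $t$ by the bound on $K(Q_N)$, and so converges uniformly. We also know that $\int E(Y(t))d\nu_N\leq C\epsilon_N\to0$, and that $\nu_N$ converges narrowly to the Lebesgue measure. Testing against non-negative continuous functions of $t$ gives $\int\varphi\,d(e_t\#Q)\leq\int_\Omega\varphi$ for almost every $t$, hence for every $t$ by continuity. Thus $Q\in\A_1$.

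Fix $M\geq1$ and $Q'\in\A_M$. The measures $Q_N^{i,\gamma}$ are within $2/N$ of $Q_N$ in total variation. By the assumption on $g$,
\begin{equation}\label{eq:gunif}
\sup\left\{\|g(\cdot,\tilde Q)-g(\cdot,Q)\|_\infty~\middle|~\|\tilde Q-Q_N\|_{TV}\leq2/N\right\}\longrightarrow0.
\end{equation}
Moreover, $\frac1N\sum_iS_i\#Q_i'\to Q'$ narrowly, by \eqref{eq:split} and the uniform convergence of $I_N\gamma$ to $\gamma$. We can therefore pass to the limit in the terms of \eqref{eq:dyn} that contain $g$:
\begin{equation}\label{eq:limit}
\limsup_N\left[K(Q_N)+\frac12\mathcal E_N+\iint p_N(1-e_t\#Q')\,dx\,d\nu_N\right]+\int g(\cdot,Q)dQ\leq J(Q'\mid Q).
\end{equation}
If $Q'\in\A_1$, the pressure term is non-negative. Since $K(Q)\leq\liminf K(Q_N)$, we get $J(Q\mid Q)\leq J(Q'\mid Q)$, and $Q$ is an equilibrium. Finally, the choice $Q'=Q$ gives $\limsup\,[K(Q_N)+\frac12\mathcal E_N]\leq K(Q)$. Hence $K(Q_N)\to K(Q)$ and $\mathcal E_N\to0$.
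\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (Prices)]
If $\|\mu^0\|_\infty<1$, then $|\Omega|>1$, and \eqref{eq:apriori} bounds the mass of $p_N\,dx\,d\nu_N$. By Lemma \ref{lem:toll},
$$\iint|\Theta_N-p_N|\,dx\,d\nu_N\leq2\mathcal E_N+C\eta_N\longrightarrow0.$$
The two sequences of measures thus have the same limit points. Let $p$ be one of them, and let $\sigma$ and $Q'$ be as in \eqref{eq:price}. The pressure term in \eqref{eq:limit} is at least $\iint p_N(1-\sigma)\,dx\,d\nu_N$. Along a further subsequence, this tends to $\int(1-\sigma)dp$, and \eqref{eq:price} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (Converse)]
Let $\bar Q$ be an equilibrium. Choose continuous functions $\varphi_k:\Gamma\to[-1,1]$, $k\geq1$, whose integrals separate the probability measures. Set
$$\Psi(Q)=\sum_k2^{-k}\left(\int\varphi_k\,d(Q-\bar Q)\right)^2,\qquad\psi(\gamma,Q)=2\sum_k2^{-k}\varphi_k(\gamma)\int\varphi_k\,d(Q-\bar Q).$$
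The cost $\tilde g(\gamma,Q)=g(\gamma,\bar Q)+\psi(\gamma,Q)$ satisfies the assumptions of Section \ref{sec:games}.

By the direct method, there is a profile which minimizes $J(Q_N\mid\bar Q)+\Psi(Q_N)+\mathcal E_N$. Suppose that $\gamma_i$ is replaced by $\tilde\gamma$, and call $\tilde Q$ the new empirical measure. Expanding the squares gives
$$N\left(\Psi(\tilde Q)-\Psi(Q_N)\right)=\psi(\tilde\gamma,\tilde Q)-\psi(\gamma_i,Q_N)+O(1/N),$$
uniformly in $i$ and $\tilde\gamma$. All the regrets of this profile in the game with cost $\tilde g$ are therefore $O(1/N)$.

By (Limits), the sequence $(Q_N)$ is tight, and any limit point $Q$ is an equilibrium for $\tilde g$. We compare $Q$ with the competitor $\bar Q$, using $\int\psi(\cdot,Q)d(Q-\bar Q)=2\Psi(Q)$, and then use that $\bar Q$ is an equilibrium for $g$:
$$J(Q\mid\bar Q)+2\Psi(Q)\leq J(\bar Q\mid\bar Q)\leq J(Q\mid\bar Q).$$
Hence $Q=\bar Q$, and the whole sequence converges to $\bar Q$. Since $\tilde g(\cdot,\bar Q)=g(\cdot,\bar Q)$, estimate \eqref{eq:gunif}, applied to $g$ and to $\tilde g$, shows that the regrets in the two games differ by $o(1)$, uniformly in $i$.
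\end{proof}

\section{Jamming in dimensions one and two}\label{sec:jam}

When $d\leq2$, the initial positions can be well prepared although $\epsilon_N$ does not dominate $\kappa_N$. Theorem \ref{thm:main} then fails. In this section we take
$$d\in\{1,2\},\quad\Omega=[0,2]\times[0,1]^{d-1},\quad\mu^0=\one_{[0,1]^d},\quad L(v)=\tfrac12|v|^2,\quad T=1,\quad\delta=0.$$
The number of players runs through an infinite set of integers of the form $N=n^d$, so that $h=1/n$. We write $x^{(1)}$ for the first coordinate of $x$.

\begin{thm}\label{thm:jam}
Assume that $N^{2/d}\epsilon_N\to\infty$, and that $\epsilon_N\leq\Lambda\kappa_N$ for some $\Lambda<\infty$. There are initial positions with $W_2^2(\mu_N^0,\mu^0)=o(\epsilon_N)$ for which the profiles at rest, which converge to $Q^0$, have the following properties.
\begin{itemize}
\item \textbf{(Smooth cost)} For some cost $g(\gamma)=\int_0^1V(\gamma(t))dt$ with $V$ smooth and bounded, they satisfy $\max_i\Reg_i\to0$, but $Q^0$ is not an equilibrium of the constrained mean field game.
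\item \textbf{(Exact equilibria)} For some bounded continuous cost $g(\gamma)$, independent of $N$, they are Nash equilibria for all large $N$, but $Q^0$ is not an equilibrium of the constrained mean field game.
\end{itemize}
\end{thm}

We first choose positions whose optimal weights are explicit. Tile $S=[0,1-h]\times[0,1]^{d-1}$ by cubes of side $h$. Put a player at the center of each cube, with weight $dh^2/8$, and call these players \emph{regular}. Prolong each row of cubes up to $x^{(1)}=2$ (there is a single row if $d=1$). On the axis of each row, add one last player, with first coordinate $1-h+\tau h$ and weight $\frac{h^2}{2}(\tau^2+\frac{d-1}4)$, where $\tau\in[0,\frac12]$.

The functions $\phi_j-\frac12|x-y_j|^2$ of a last player and of its regular neighbor agree on $\{x^{(1)}=1-h\}$. It follows that the maximum defining $P=P_\Phi$ is attained on each cube by its regular player, whose function is non-negative there. The cell of a last player is the part of its row where $x^{(1)}>1-h$ and $|x-y_j|^2\leq2\phi_j$. Its volume is continuous in $\tau$, is smaller than $m$ for $\tau=0$, and is at least $m$ for $\tau=\frac12$. We choose $\tau$ so that it equals $m$. Then \eqref{eq:slack} holds, and the resulting cloud $Y$ satisfies
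$$E(Y)=m\sum_j\phi_j-\int_\Omega P,\qquad0\leq\phi_j\leq\frac{h^2}4,\qquad W_2^2(\mu_N^0,\mu^0)\leq Ch^2.$$

\begin{lem}\label{lem:jam}
Let $z\in\Omega$, $1\leq i\leq N$ and $\ell=|z-y_i|$. Then
$$N\left(E(Y^{i,z})-E(Y)\right)\geq c_0\kappa_N\min(1,\ell)\one_{\{z^{(1)}\leq3/4\}}-C_0h\min(h,\ell),$$
for absolute constants $c_0,C_0>0$.
\end{lem}

\begin{proof}
Use the same weights in \eqref{eq:dual} for the cloud $Y^{i,z}$. With $q=(\phi_i-\frac12|\cdot|^2)_+$, this gives
$$E(Y^{i,z})-E(Y)\geq-\|q(\cdot-z)-q(\cdot-y_i)\|_{L^1(\R^d)}\geq-Cmh\min(h,\ell).$$
This proves the claim if $z^{(1)}>\frac34$. Since $\kappa_N\leq Ch$, it also proves it if the integer $k_1=\lfloor\min(1,\ell)/(8h)\rfloor$ is less than $16$. We now assume that $z^{(1)}\leq\frac34$ and $k_1\geq16$.

Let $(\rho_j)$ be an optimal allocation for $Y^{i,z}$, and set $G_j(x)=P(x)+\frac12|x-y_j|^2-\phi_j\geq0$. Since $\sum_j\rho_j\leq1$,
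\begin{equation}\label{eq:gap}
E(Y^{i,z})-E(Y)\geq\sum_{j\neq i}\int G_j\rho_j+\int\frac{|x-z|^2}2\rho_i-m\phi_i.
\end{equation}
Let $\mathcal H$ be the set of hyperplanes of the grid that meet the interior of $S$. Let $j$ be regular, and let $y_{j'}$ be the regular position nearest to $x\in\Omega$. Then
\begin{equation}\label{eq:telescope}
G_j(x)\geq\tfrac12|x-y_j|^2-\tfrac12|x-y_{j'}|^2=h\sum_{\substack{\Sigma\in\mathcal H\text{ separating}\\x\text{ from }y_j}}\dist(x,\Sigma),
\end{equation}
where the equality is a telescoping sum in each coordinate.

Fix a cube which contains $z$. For $1\leq k\leq k_1$, let $B_k$ be the box formed by the cubes whose centers are within distance $kh$ of its center, for the maximum norm. The choice of $k_1$ ensures that $B_k\subset\{x^{(1)}<1-h\}$ and $y_i\notin B_k$. Each face of $B_k$ lies in $\partial\Omega$ or in a hyperplane of $\mathcal H$, and different values of $k$ use different hyperplanes of $\mathcal H$. So \eqref{eq:telescope} yields
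\begin{equation}\label{eq:cutsets}
\sum_{j\neq i}\int G_j\rho_j\geq h\sum_{k=1}^{k_1}\int\dist(x,B_k)\varrho_k(x)dx,\qquad\text{where }\varrho_k=\sum_{j:\,y_j\in B_k}\rho_j.
\end{equation}

Let $k_0=\lceil\sqrt{k_1}\rceil$. If $\rho_i(B_{k_0})<m/2$, the second term of \eqref{eq:gap} is at least $\frac14mh^2k_1$. Otherwise, take $k_0\leq k\leq k_1$. The density $\varrho_k$ has total mass $|B_k|$ and satisfies $\varrho_k+\rho_i\leq1$. It thus gives mass at least $m/2$ to the complement of $B_k$. For $s\leq h$, the set $\{0<\dist(\cdot,B_k)\leq s\}$ has volume at most $C(kh)^{d-1}s$, which is at most $m/4$ when $s=chk^{1-d}$. As $\varrho_k\leq1$, the $k$-th integral in \eqref{eq:cutsets} is at least $cmhk^{1-d}$. In both cases,
$$N\left(E(Y^{i,z})-E(Y)\right)\geq ch^2\sum_{k=k_0}^{k_1}k^{1-d}-\frac{h^2}{4}.$$
If $d=1$, the sum is at least $k_1/2$. If $d=2$, it is at least $c\ln k_1\geq c\frac{k_1}n\ln n$, because $16\leq k_1\leq n$. Since $k_1h\geq c\min(1,\ell)$ and $\ell\geq h$, the claim follows.
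\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jam} (Smooth cost)]
Choose a non-zero $v\in\mathcal C_c^\infty((0,\frac14))$ with $0\leq v\leq1$ and $|v'|\leq1$. Set $V(x)=\lambda v(x^{(1)})$, with $\lambda=\min(\frac18,c_0/\Lambda)$.

Let player $i$ deviate from rest to a curve $\gamma$, and write $\ell(t)=|\gamma(t)-y_i|$. Projecting $\gamma$ on the convex set $\Omega$ leaves $V(\gamma)$ unchanged, and does not increase the kinetic cost, the toll or $\ell(t)$. We may thus assume that $\gamma$ stays in $\Omega$. We claim that the player saves at most
\begin{equation}\label{eq:saving}
\frac{C_0h}{\epsilon_N}\int_0^1\min(h,\ell(t))dt.
\end{equation}
By Lemma \ref{lem:jam}, this bounds what can be saved on the toll. There are three cases for the potential.
\begin{itemize}
\item If $y_i^{(1)}\geq\frac14$, then $V(y_i)=0$ and nothing is saved on $V$.
\item If $y_i^{(1)}<\frac14$ and $\gamma^{(1)}$ reaches $\frac34$, the kinetic cost is at least $\frac18\geq\lambda$. This cancels any saving on $V$.
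\item Otherwise $\gamma^{(1)}\leq\frac34$ at all times. The saving on $V$ at time $t$ is at most $\lambda\min(1,\ell(t))$. It is cancelled by the positive term of Lemma \ref{lem:jam}, because $c_0\kappa_N/\epsilon_N\geq\lambda$.
\end{itemize}
This proves the claim, and $\max_i\Reg_i\leq C_0h^2/\epsilon_N\to0$.

To see that $Q^0$ is not optimal, let $\bar v(a)=\int_0^av$. For $s\in[0,1]$, let $Q^s$ be the image of $\mu^0$ under the motion which changes the first coordinate $a$ into $a+st\bar v(a)$ at time $t$. These maps are expanding and send $[0,1]^d$ into $\Omega$, so $Q^s\in\A_1$. The kinetic cost is $O(s^2)$, and
$$J(Q^s)=J(Q^0)+\frac{\lambda s}2\int_0^1v'\bar v+O(s^2)=J(Q^0)-\frac{\lambda s}{2}\int_0^1v^2+O(s^2).$$
We fix $s$ small enough that $\Delta=J(Q^0)-J(Q^s)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jam} (Exact equilibria)]
Write $h_N=N^{-1/d}$ and $s_N=\min(1,h_N^2/\epsilon_N)$, and set
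$$\vartheta(\ell)=\sup_N\sqrt{s_N}\min(1,\ell/h_N).$$
Since $s_N\to0$, this function is continuous. It is non-decreasing, with $\vartheta(0)=0$ and $\vartheta\leq1$. Add $\frac\Delta2\int_0^1\vartheta(|\gamma(t)-\gamma(0)|)dt$ to the previous cost. The measure $Q^s$ is still cheaper than $Q^0$. For large $N$ we have $s_N=h_N^2/\epsilon_N$ and $\frac\Delta2\sqrt{s_N}\geq C_0s_N$. The added term then dominates \eqref{eq:saving}, and no deviation is profitable.
\end{proof}

\section{Minimizing the discrete energy}\label{sec:algo}

We return to a general domain and dimension, in the variational case. Consider the following algorithm. Start with all the players at rest. At each step, draw one player uniformly at random and replace its trajectory by a best response to the others. A best response exists by the direct method. It solves an optimal control problem in $\R^d$, whereas minimizing $J_N$ is a control problem in $(\R^d)^N$.

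\begin{thm}\label{thm:algo}
Assume that $g=g(\gamma)$ is bounded and Lipschitz for the uniform norm. Let $N\geq N_0$, $\epsilon\leq1$ and $\eta_N\leq\frac14$, and set $\mathrm{err}_N=\sqrt{\eta_N}+\delta^{1-1/r}$.
\begin{itemize}
\item \textbf{(Certificate)} Every profile satisfies
$$J_N(\bg)\leq\min_{\A_1}J+2\,\Reg(\bg)+C\,\mathrm{err}_N.$$
\item \textbf{(Algorithm)} After $k\geq N\ln N$ steps, the profile $\bg^k$ satisfies
$$\mathbb E\,J_N(\bg^k)\leq\min_{\A_1}J+C\,\mathrm{err}_N.$$
\end{itemize}
\end{thm}

Under the assumptions of Theorem \ref{thm:main} we have $\min J_N\to\min J$, since minimizers are Nash equilibria. The algorithm thus reaches the global minimum of the discrete problem, in expectation, up to a vanishing error.

\begin{proof}
Apply Lemma \ref{lem:dyn} with a minimizer $Q'$ of $J$ over $\A_1$ and with $\theta=\sqrt{\eta_N}\leq\frac12$, and drop the pressure term, which is non-negative. We have
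$$\|S_i\gamma-\gamma\|_\infty\leq|x_i-\gamma(0)|+2\delta^{1-1/r}\|\gamma'\|_{L^r},$$
and $W_2(\mu_N^0,\mu^0)\leq\sqrt{\eta_N}$ because $\epsilon\leq1$. With \eqref{eq:split} we obtain
$$J_N(\bg)-\theta\mathcal E_N\leq\min J+\Reg(\bg)+C\,\mathrm{err}_N.$$
Since $L$ and $g$ are bounded from below, $\mathcal E_N\leq J_N(\bg)-\min J+C$. Therefore
$$(1-\theta)\left(J_N(\bg)-\min J\right)\leq\Reg(\bg)+C\,\mathrm{err}_N.$$
This proves (Certificate), with some constant $C_1$.

A best response of player $i$ lowers $J_N$ by exactly $\Reg_i/N$. Set $a_k=\mathbb E\,J_N(\bg^k)-\min J-C_1\mathrm{err}_N$. Then
$$a_{k+1}=a_k-\frac1N\mathbb E\,\Reg(\bg^k)\leq\left(1-\frac1{2N}\right)a_k.$$
For the profile at rest, $\mathcal E_N\leq TW_2^2(\mu_N^0,\mu^0)/(2\epsilon)\leq T$, so that $a_0\leq C$. For $k\geq N\ln N$ we get $a_k\leq CN^{-1/2}\leq C\sqrt{\eta_N}$.
\end{proof}

\begin{rmk}
Our results use that each trajectory is optimal, or nearly so, among all the strategies of its player. They say nothing about an arbitrary critical point of $J_N$, such as one returned by a quasi-Newton method, until its regret has been computed. The first part of Theorem \ref{thm:algo} then bounds its excess energy. We also do not know whether exact equilibria can jam in the range of Theorem \ref{thm:jam} when the cost is a smooth potential.
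\end{rmk}

\end{document}
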